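# Identifying causal effects next to a low-complexity unobserved cause

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discrete variable $X$ and a real variable $Y$ that are confounded by an unobserved variable $Z$ with $k$ values. We assume $Y=f(X,Z)+E$, where the noise $E$ is independent of $X$ given $Z$ and is otherwise unknown. We prove that $k+1$ values of $X$ generically suffice to undo the confounding, and that $k$ values do not. For all noise distributions, all positive $P(Z|X)$, and all $f$ outside finitely many hyperplanes, $P(X,Y)$ determines $P(X,Z,Y)$ and hence the causal effect. The only ambiguity is an unavoidable matching of labels when two noise distributions are translates of each other. No proxy, instrument, continuous covariate, or tail condition is needed.

If $X$ and $Z$ do not interact, $k+1$ values again determine the effect generically. A linear effect is always determined by $k^2+1$ values, which is also sharp. We construct estimators that converge at the parametric rate.

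## 1 Introduction

A dependence between two observed variables $X$ and $Y$ can stem from an influence of $X$ on $Y$, from an unobserved common cause $Z$, or from both. We assume throughout that $Y$ influences neither $X$ nor $Z$, and that $X$ does not influence $Z$. If $Z$ is unrestricted, $P(X,Y)$ cannot separate the two contributions, since $Z$ might be a copy of $X$. The question is whether they can be separated as soon as $Z$ has too few values to copy $X$.

Janzing et al. [2011] studied hidden variables of this kind, motivated by statistical genetics. There, $X$ is the genotype at some markers, $Y$ is a phenotype, and $Z$ is an untyped variant or an environmental condition. They gave two criteria for excluding that $Z$ accounts for all of the dependence. The first, *purity*, requires the density ratios of the conditionals $P(Y|x)$ to have infimum zero. For additive noise it depends on the tails, and it fails for Laplace, logistic and Student noise. The second is the dimension of the span of the $P(Y|x)$. They also reconstructed a binary $Z$, provided that there is no direct link and $P(Y|Z)$ is pure.

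These results do not give the size of the effect when a direct link and a confounder are both present. We show that the effect, and generically the whole joint distribution with $Z$, can be recovered whatever the noise is. The condition is that $X$ has more values than $Z$.

Most methods for discrete confounders use further observed variables, such as proxies or conditionally independent treatments [Kuroki and Pearl, 2014, Miao et al., 2018, Saha et al., 2026]. Others use parametric mixture components [Burauel et al., 2024, Jun and Zincenko, 2026]. Rank constraints can witness a direct link [Zjawin et al., 2021]. Chen et al. [2009] recover a misclassified regressor from independent additive noise, in a model with no direct link.

The closest work concerns mixtures of regressions with unknown error distributions. Hunter and Young [2012], Ma et al. [2018] and Aragam and Yang [2023] work with continuous covariates. Kitamura and Laage [2018] use the same shift structure as we do, together with conditions on the asymptotics of Laplace or Fourier transforms. They allow covariate-dependent weights, which is what confounding means here, for two components. One of their two-component results with constant weights is based on three covariate values. Their regression functions must not be parallel.

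We obtain the exact number of covariate values for every $k$, with covariate-dependent weights and arbitrary noise. We also treat the parallel case, which contains the hypothesis of no effect. As in Allman et al. [2009], "generic" means outside a closed set of measure zero. Genericity is required only of the true model, never of its competitors.

Section 2 proves the reconstruction theorem and its sharpness. Section 3 treats effects that do not interact with $Z$. Section 4 gives estimators for finite data, Section 5 works out the genetic example, and Section 6 discusses limitations.

## 2 Reconstructing the unobserved cause: $k+1$ values of $X$

Let $X$ have finite range $\mathcal X$, with all values having positive probability. We identify every distribution on $\mathbb R$ with its characteristic function, and write $T^a$ for the function $t\mapsto e^{iat}$. Multiplication by $T^a$ thus translates a distribution by $a$.

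**Definition 1 (model with $k$ hidden values)**
*A model $(p,f,\eta)$ consists of a row-stochastic matrix $p_{xz}=P(z|x)$, a real matrix $f_{xz}=f(x,z)$, and distributions $\eta_z=P(E|z)$, where $x\in\mathcal X$ and $z\in\{1,\dots,k\}$. It generates*

$$Y=f(X,Z)+E\quad\text{with}\quad E\perp\!\!\!\perp X\,|\,Z,$$

*so that*

$$P_x:=P(Y|x)=\sum_{z=1}^k M_{xz}\,\eta_z,\qquad M_{xz}:=p_{xz}T^{f_{xz}}. \tag{1}$$

*The model is called positive if all $p_{xz}>0$.*

With $P(z)=\sum_xP(x)p_{xz}$, the interventional distribution and the average effect are

$$P(Y|do(x))=\sum_zP(z)\,T^{f_{xz}}\eta_z,\qquad \tau(x,x')=\sum_zP(z)\,(f_{xz}-f_{x'z}).$$

The idea is that $k+1$ equations of the form (1) contain only $k$ unknown distributions, which a determinant can eliminate. For one unknown signal, this is the cross-relation method of blind channel identification [Xu et al., 1995]. Every competing model provides such an elimination. The main task is to show that there is essentially only one.

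Let $R$ be the ring of finite sums $\sum_a v_aT^a$ with real coefficients. Every element of $R^d$ has a unique expansion $\sum_a v_aT^a$ with $v_a\in\mathbb R^d$. We call the numbers $a$ with $v_a\neq0$ its *frequencies*.

**Lemma 1 (coordinates for arbitrary noise)**
*If $\alpha\in R\setminus\{0\}$ and $\mu:\mathbb R\to\mathbb C$ is continuous, then $\alpha\mu=0$ implies $\mu=0$. For continuous $\mu_1,\dots,\mu_m$, there is an injective $R$-linear map $\iota$ from $R\mu_1+\dots+R\mu_m$ into some $R^d$.*

Proof: The function $\alpha$ is entire, so its zeros are isolated. This proves the first claim. Hence $R$ is an integral domain, with a field of fractions $K$, and the continuous functions form a torsion-free $R$-module. Such a module embeds into a vector space over $K$. Take coordinates in a basis of the $K$-span of the $\mu_i$, and multiply by a common denominator. $\square$

We fix $\iota$ for the $2k$ functions $\eta_z(t)$ and $it\,\eta_z(t)$. The latter are needed only in Section 4. Let $\Lambda$ be the finite set of all frequencies of their images, and let $G_0$ be its span over $\mathbb Q$. We call $f$ *free* if its entries are linearly independent over $\mathbb Q$ modulo $G_0$. The matrices that are not free lie in countably many hyperplanes, so free matrices are dense.

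**Definition 2 (monomial relations)**
*A monomial matrix has entries $N_{xj}=q_{xj}T^{g_{xj}}$ with real $q_{xj},g_{xj}$. Suppose it has $r$ columns, $1\le r\le k$, and its rows are indexed by a set $I\subset\mathcal X$ of size $r+1$. Let $c_x$ be its minor without row $x$, with alternating signs, so that $c^\top N=0$. We call $N$ a monomial relation if all $c_x\ne0$ and*

$$\sum_{x\in I}c_xP_x=0. \tag{2}$$

*We call $N$ aligned if $r=k$, all $q_{xj}\neq0$, and there are permutations $\pi_x$ of $\{1,\dots,k\}$ and functions $\zeta_j$ with*

$$M_{x,\pi_x(j)}\,\eta_{\pi_x(j)}=N_{xj}\,\zeta_j\qquad\text{for all }x\in I\text{ and all }j. \tag{3}$$

The next lemma is the core of the paper. A dimension count first shows that a competitor must itself be generic. A covering argument for permutation matrices then forces it to agree with the true model.

**Lemma 2 (rigidity)**
*If the model is positive and $f$ is free, every monomial relation is aligned.*

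Proof: For $k=1$, (2) directly gives (3). Let $k\geq 2$.

*Step 1: splitting the relation.* Multiplying a column of $N$ by some $T^a$ changes neither the hypothesis nor the claim. We may therefore assume that each column has a non-zero entry with $g_{xj}=0$. Let $G$ be the $\mathbb Q$-span of $G_0$ and the exponents $g_{xj}$ of the other non-zero entries. There are at most $r^2$ of these, so $\dim(G/G_0)\le r^2$. All frequencies of the $c_x$ lie in $G$.

Call the pairs $u=(x,z)$ with $x\in I$ *cells*. Put two cells in the same *class* if their values $f_u$ agree modulo $G$, and let $s$ be the number of classes. The images of the $f_u$ in $\mathbb R/G$ span a $\mathbb Q$-space of dimension at most $s$. Since $f$ is free,

$$s\ \ge\ (r+1)k-\dim(G/G_0)\ \ge\ (r+1)k-r^2. \tag{4}$$

Apply $\iota$ to (2). The term of cell $u$ has its frequencies in $f_u+G$. Different classes therefore cannot cancel each other, and every class $S$ satisfies

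$$\sum_{(x,z)\in S}c_xM_{xz}\,\iota(\eta_z)=0. \tag{5}$$

*Step 2: the competitor is generic.* Choose a real linear combination of the coordinates of $R^d$ that maps every $\iota(\eta_z)$ to a non-zero element $\alpha_z\in R$. The frequencies of $\alpha_z$ lie in $G_0$. Define a matrix $W$ with rows $x\in I$ and one column for each class by

$$W_{xS}=\sum_{z:\,(x,z)\in S}M_{xz}\alpha_z .$$

By (5), $c^\top W=0$. Join row $x$ to column $S$ if $S$ contains a cell in row $x$.

A square submatrix of $W$ whose graph has a perfect matching is non-singular (compare Edmonds [1967]). Indeed, its determinant expands into non-zero terms indexed by different sets of cells. Since $f$ is free, these terms have frequencies in different cosets of $G_0$ and cannot cancel.

By the theorem of Hall [1935], a set of columns can be matched to distinct rows if each of its subsets $C$ has at least $|C|$ neighbours. Suppose this condition fails, and let $C$ be a minimal violating set, with neighbours $A$. Then $|C|\ge2$ and $|A|=|C|-1$. After deleting one column, $C$ can be matched onto $A$. These columns vanish outside $A$ and are non-singular on $A$. Thus $c^\top W=0$ forces $c_x=0$ for $x\in A$, a contradiction.

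Hence the columns of $W$ are linearly independent over $K$. They are annihilated by $c\neq0$, so $s\le r$. With (4) this gives $r(r+1)\ge(r+1)k$. Therefore

$$r=s=k,\qquad \dim(G/G_0)=k^2 .$$

In particular, all $q_{xj}$ are non-zero, and the $k^2$ exponents used to generate $G$ are independent modulo $G_0$. Write $\langle\Delta,g\rangle=\sum_{x,j}\Delta_{xj}g_{xj}$. For integer matrices $\Delta$ with zero column sums we have shown

$$\langle\Delta,g\rangle\in G_0\ \Longrightarrow\ \Delta=0. \tag{6}$$

*Step 3: each class follows one column of $N$.* Write $I=\{0,\dots,k\}$, and let $\equiv$ denote equality modulo $G_0$. Let $\Sigma_x$ be the set of bijections $I\setminus\{x\}\to\{1,\dots,k\}$. We view them as $0/1$ matrices whose row $x$ is zero. By (6), the term of a cell $u=(x,z)$ in (5) has frequencies in exactly $k!$ cosets of $G_0$, namely

$$\Omega_u=\{f_u+\langle\sigma,g\rangle+G_0:\ \sigma\in\Sigma_x\}.$$

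Since the sum (5) vanishes, $\Omega_u$ is covered by the sets $\Omega_v$ of the other cells in its class.

We bound the overlap of $\Omega_u$ and $\Omega_v$ for a cell $v\neq u$ in row $y$. A common element corresponds to $\sigma\in\Sigma_x$ and $\sigma'\in\Sigma_y$ with $\langle\sigma-\sigma',g\rangle\equiv f_v-f_u$. By (6), the matrix $\Delta=\sigma-\sigma'$ is the same for all common elements. It is non-zero because $f_u\not\equiv f_v$. Having zero column sums, it has at least two non-zero rows. Each non-zero row $w\ne x$ of $\Delta$ determines $\sigma(w)$. There are two cases.

(i) We have $x\ne y$, and only rows $x$ and $y$ of $\Delta$ are non-zero. Then $\Delta$ has entry $+1$ at $(y,j)$ and $-1$ at $(x,j)$ for some $j$, and no other non-zero entries. The overlap corresponds to $\{\sigma:\sigma(y)=j\}$ and has $(k-1)!$ elements. We say that the pair has *type* $j$.

(ii) Otherwise two values of $\sigma$ are determined, and the overlap has at most $(k-2)!$ elements.

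Covering $\Omega_u$ thus takes at least $k$ other cells, so every class has at least $k+1$ cells. There are $k$ classes and $k(k+1)$ cells in total. Hence every class has exactly $k+1$ cells, and the $k$ overlaps partition $\Omega_u$ into sets of size $(k-1)!$.

For $k\ge3$ this excludes case (ii) within a class. For $k=2$ we exclude it as follows. Let $u,v,w$ be the cells of a class. Let $\sigma_{uv}$ be the bijection that represents, in $\Omega_u$, the element shared with $\Omega_v$. Adding the congruences for the three overlaps and using (6) gives

$$(\sigma_{uv}-\sigma_{uw})+(\sigma_{vw}-\sigma_{vu})+(\sigma_{wu}-\sigma_{wv})=0 .$$

Each bracket vanishes in the row of its own cell and has entries $\pm1$ in the other two rows. By parity, every row contains an odd number of the three cells, hence exactly one. In the row of $w$, the first two brackets are non-zero and cancel. So $\sigma_{uv}$ and $\sigma_{vu}$ agree in that row, and the pair $u,v$ is in case (i). The other pairs are symmetric.

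Thus, for all $k\geq2$, a class $S$ has exactly one cell $u_x=(x,z(x))$ in each row. Let $j_y$ be the type of the pair $u_0,u_y$. The sets $\{\sigma\in\Sigma_0:\sigma(y)=j_y\}$ are pairwise disjoint. This is possible only if all $j_y$ equal the same $j$. Consequently there is a number $b$ with

$$f_{u_x}\equiv g_{xj}+b\qquad\text{for all }x\in I .$$

*Step 4: the coefficients.* We can now write $M_{x,z(x)}\iota(\eta_{z(x)})=T^bN_{xj}\,a_x$, where $a_x\in R^d$ has its frequencies in $G_0$. Combining (5) with $\sum_xc_xN_{xj}=0$ gives

$$\sum_{x=1}^k T^bc_xN_{xj}\,(a_x-a_0)=0 .$$

A coset in $\Omega_{u_0}\cap\Omega_{u_y}$ belongs to no other $\Omega_{u_x}$. Only the term $x=y$ can contribute to it, so $a_y=a_0$. Since $\iota$ is injective, $M_{x,z(x)}\eta_{z(x)}=N_{xj}\zeta$ for a function $\zeta$ that does not depend on $x$.

In particular, column $S$ of $W$ is a multiple of column $j$ of $N$. The columns of $W$ are independent, so different classes have different $j$. Setting $\pi_x(j)=z(x)$ proves (3). $\square$

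Rational independence is not a stable property, but it is not needed for the conclusion.

**Lemma 3 (finitely many exceptional hyperplanes)**
*There is a finite union $\mathcal E$ of affine hyperplanes, depending only on $\mathcal X$ and $\eta_1,\dots,\eta_k$, with the following property. Let the model be positive and $f\notin\mathcal E$. Let $N$ be a monomial matrix with $k+1$ non-zero rows, indexed by elements of $\mathcal X$, and at most $k$ columns. Suppose that every vector $c$ over $R$ with $c^\top N=0$ satisfies $\sum_xc_xP_x=0$. Then $N$ is aligned.*

Proof: Take a minimal linearly dependent set $I$ of rows, say of size $r+1$, and $r$ columns on which these rows have rank $r$. The signed minors of this submatrix span the left kernel of the rows in $I$. They are all non-zero by minimality. So the submatrix is a monomial relation. If it is aligned, then $r=k$ and it is all of $N$. It thus suffices to choose $\mathcal E$ such that all monomial relations are aligned.

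Apply $\iota$ to (2) and expand the minors. This gives a finite sum of terms $v\,T^a$. Each $v\in\mathbb R^d$ is independent of $f$ and $g$, and each exponent has the form

$$a=f_{xz}+\sum_{y\in I\setminus\{x\}}g_{y\sigma(y)}+\lambda,\qquad\lambda\in\Lambda .$$

A *pattern* is a choice of $I$ together with a set of equations between these exponents. Its solutions $(f,g)$ form an affine space $\mathcal A$. There are finitely many patterns. Whenever the projection of $\mathcal A$ to the $f$-coordinates is not onto, put a hyperplane containing its image into $\mathcal E$.

Now take a monomial relation with $f\notin\mathcal E$. Let $\mathcal A$ be defined by all equations between exponents that hold at $(f,g)$, and keep $p$ and $q$ fixed. Then (2) holds throughout $\mathcal A$, because each group of terms with equal exponents still cancels.

The projection of $\mathcal A$ is onto, hence open. So $(f,g)$ is a limit of points of $\mathcal A$ whose first component is free. Near $(f,g)$ the minors remain non-zero, and Lemma 2 applies at these points. It gives $r=k$, $q_{xj}\ne0$ and (3). Pass to a subsequence with constant permutations $\pi_x$. Equation (3) says that $N_{xj}^{-1}M_{x,\pi_x(j)}\eta_{\pi_x(j)}$ does not depend on $x$, and this persists in the pointwise limit. $\square$

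**Theorem 1 (reconstruction next to a direct link)**
*Let $|\mathcal X|>k$ and let $\eta_1,\dots,\eta_k$ be arbitrary distributions on $\mathbb R$. Let $(p,f,\eta)$ be positive, with $f$ outside the finite union of hyperplanes $\mathcal E$. Let $(q,g,\xi)$ be any model with at most $k$ hidden values that generates the same $P(Y|X)$. Then it has exactly $k$ hidden values, and for every $x$ there is a permutation $\pi_x$ with*

$$q_{xj}=p_{x,\pi_x(j)},\qquad T^{g_{xj}}\xi_j=T^{f_{x,\pi_x(j)}}\eta_{\pi_x(j)}. \tag{7}$$

*If no two $\eta_z$ are translates of each other, $\pi_x$ does not depend on $x$. Then $P(X,Y)$ determines $P(X,Z,Y)$ up to renaming the values of $Z$, and it determines all $P(Y|do(x))$ and $\tau(x,x')$.*

Proof: Take any $k+1$ values of $X$ and let $N_{xj}=q_{xj}T^{g_{xj}}$ on these rows. No row vanishes. Since $P_x=\sum_jN_{xj}\xi_j$, Lemma 3 shows that $N$ is aligned. Its proof also shows that $N$ has rank $k$.

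Summing (3) over $j$ gives $P_x=\sum_jN_{xj}\zeta_j$. Thus $N(\xi-\zeta)=0$, and $\xi=\zeta$ by Cramer's rule and Lemma 1. Evaluating (3) at $t=0$ gives the first equation in (7), and the second follows.

Finally, $\eta_{\pi_x(j)}$ is a translate of $\xi_j$. If no two $\eta_z$ are translates, this determines $\pi_x(j)$ independently of $x$. No distribution is invariant under a non-zero translation, so $g_{xj}-f_{x,\pi(j)}$ does not depend on $x$ either. $\square$

If $\eta_1$ and $\eta_2$ are translates, exchanging the two labels at a single $x$ yields another valid model. So (7) cannot be improved in that case. It leaves finitely many candidates for the effect. This is the matching problem that Jun and Zincenko [2026] study for Gaussian noise. It disappears if $P(Y|x,z)$ is known to be strictly stochastically increasing in $z$ for each $x$.

If $|\mathcal X|\le k$, the choice $Z=X$ explains any data without a direct link. Demanding positivity of the competitor does not repair this.

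**Lemma 4 ($k$ values do not suffice)**
*Let $2\le|\mathcal X|\le k$. Let every $\eta_z$ have a positive density with Lipschitz logarithm, as Laplace, logistic and Student distributions do. Then the conditional $P(Y|X)$ of every positive model $(p,f,\eta)$ is also generated by a positive model with $k$ hidden values and no direct link.*

Proof: The density of each $P_x$ lies between positive constant multiples of the density of $\sum_z\eta_z$. Let $\bar P$ be the unweighted average of the $P_x$. For small $\epsilon>0$, all $\xi_x=(P_x-\epsilon\bar P)/(1-\epsilon)$ are probability distributions. Their average is $\bar P$, so

$$P_x=(1-\epsilon)\,\xi_x+\frac{\epsilon}{|\mathcal X|}\sum_{y\in\mathcal X}\xi_y .$$

This is a positive model with $g=0$ and $|\mathcal X|$ hidden values. Splitting values brings their number to $k$. $\square$

On the open set where $f_{xz}>f_{x'z}$ for all $z$, the true effect $\tau(x,x')$ is positive while that of the competitor is zero. The threshold in Theorem 1 is therefore exact.

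## 3 Effects without interaction: minimizing the dimension

We now consider

$$Y=f(X)+E\quad\text{with}\quad E\perp\!\!\!\perp X\,|\,Z. \tag{8}$$

Here $Z$ may change the location and shape of the noise arbitrarily. Constant $f$ means that there is no direct link. Such models are not generic in the sense of Section 2. Indeed, $Z$ cannot be recovered in general, because the construction in Lemma 4 can replace the $\eta_z$ by other elements of their span. The effect is nevertheless identifiable.

For a function $h$ on $\mathcal X$, define

$$D(h):=\dim\operatorname{span}_{\mathbb R}\{T^{-h(x)}P_x:\ x\in\mathcal X\}.$$

This is the dimension used by Janzing et al. [2011], applied to the residual $Y-h(X)$. Under (8) we have $D(f)\le k$.

We use a standard leading-term argument. Given coordinates as in Lemma 1, let $\operatorname{top}(\mu)$ be the largest frequency of $\iota(\mu)$, for $\mu\ne0$. It behaves like the upper endpoint of a support, even for unbounded noise:

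$$\operatorname{top}(T^a\mu)=a+\operatorname{top}(\mu).$$

Elements with different tops are linearly independent. Hence a real space $V$ of finite dimension $m\geq1$ has at most $m$ tops. In particular, $T^aV\neq V$ for $a\ne0$.

**Theorem 2 (the causal function minimizes the dimension)**
*Let $\eta_1,\dots,\eta_k$ be arbitrary, let $m\le k$ be the dimension of their span, and let $|\mathcal X|>m$. For all stochastic matrices $p$ outside a proper algebraic subset, and for every $f$ in (8),*

$$D(h)>m\ge D(f)\qquad\text{whenever }h-f\text{ is not constant.}$$

Proof: Let $V$ be the span of the $\eta_z$. Put $u_x=\sum_zp_{xz}\eta_z$ and $d=f-h$, so that $T^{-h(x)}P_x=T^{d_x}u_x$. This shows $D(f)\le m$. If $d$ is not constant, choose values $0,\dots,m$ of $X$ with $d_0\ne d_1$.

List the coefficients of $\iota(T^{d_x}u_x)$, $x=0,\dots,m$, as the rows of a real matrix. Its columns are indexed by a coordinate and a point of $\{d_x+\lambda:0\le x\le m,\ \lambda\in\Lambda\}$. Up to the order of its columns, this matrix depends on $d$ only through the equations $d_x+\lambda=d_y+\lambda'$ that hold. Hence only finitely many matrix-valued functions of $p$ occur. For each, the sum of the squared minors of order $m+1$ is a polynomial in $p$, homogeneous in each row of $p$. It suffices to show that it is non-zero at some real matrix $p$. By homogeneity and continuity it then does not vanish identically on the stochastic matrices.

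For real $p$, the $u_x$ are arbitrary elements of $V$. Choose $u_1$ with $T^{d_1}u_1\notin T^{d_0}V$. Each space $T^{d_x}V$ has dimension $m$, so we can choose $u_2,\dots,u_m$ successively such that $T^{d_1}u_1,\dots,T^{d_m}u_m$ are independent. Their span has dimension $m$ and differs from $T^{d_0}V$. Hence some $T^{d_0}u_0$ lies outside it. $\square$

The exceptional set does not depend on $f$. Outside it, $f$ is the unique minimizer of $D$ up to a constant, and there is a direct link exactly if $D(0)>\min_hD(h)$.

Without any genericity or positivity, the ambiguity is still bounded.

**Theorem 3 (two explanations differ by few values)**
*For any family of distributions $(P_x)$ and any $h,h'$ with $D(h),D(h')<\infty$, the function $h-h'$ takes at most $D(h)D(h')$ values.*

*In particular, let $\mathcal X\subset\mathbb R$, and consider all models (8) with $f(x)=wx$ and at most $k$ hidden values. If $|\mathcal X|>k^2$, then $P(Y|X)$ determines $w$. This fails for $\mathcal X=\{0,\dots,k^2-1\}$, even among positive models.*

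Proof: Let $V$ and $V'$ be the spans of the $\mu_x=T^{-h(x)}P_x$ and of the $\mu'_x=T^{-h'(x)}P_x$. Apply Lemma 1 to bases of $V$ and $V'$ together. Then

$$h(x)-h'(x)=\operatorname{top}(\mu_x')-\operatorname{top}(\mu_x),$$

and the right-hand side takes at most $D(h)D(h')$ values. For $w\neq w'$, the function $(w-w')x$ takes $|\mathcal X|$ values, which proves the second claim.

For the last claim, write $x=a+kb$ with $a,b\in\{0,\dots,k-1\}$. Let $P_x=T^a\eta$ with logistic $\eta$. One explanation is $w=0$ and $Z=a$. Since $T^{-x}P_x=T^{-kb}\eta$, another is $w=1$ and $Z=b$. Both become positive when the construction of Lemma 4 is applied to the $k$ distributions $T^a\eta$ and to the $k$ distributions $T^{-kb}\eta$, respectively. $\square$

These two theorems compare models of the form (8) with each other. Competitors with interactions can also be excluded if the $\eta_z$ are linearly independent over $R$. Gaussians with different variances have this property, since a non-zero element of $R$ does not tend to zero as $t\to\infty$.

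**Lemma 5 (no spurious interactions)**
*Assume (8), with $\eta_1,\dots,\eta_k$ linearly independent over $R$. Let any $k$ rows of $p$ be linearly independent, and let $|\mathcal X|\ge2k-1$. Let $(q,g,\xi)$ be a model with at most $k$ hidden values and the same $P(Y|X)$. Then there are constants $b_j$ such that $g_{xj}=f(x)+b_j$ whenever $q_{xj}>0$.*

Proof: Let $N_{xj}=q_{xj}T^{g_{xj}}$. If $c^\top N=0$, then $\sum_xc_xP_x=0$, and so $c^\top M=0$. Thus the column space of $N$ over $K$ contains that of $M$. The latter has dimension $k$, so the two coincide. For each $j$ there is therefore an $\alpha\in K^k$ with

$$q_{xj}T^{g_{xj}-f(x)}=(p\alpha)_x\qquad\text{for all }x.$$

Inverting $k$ rows of $p$ shows that $\alpha\in R^k$, say $\alpha=\sum_av_aT^a$. The real vectors $pv_a$ have disjoint supports. Each one with $v_a\ne0$ has at most $k-1$ zeros. Two such vectors would force $|\mathcal X|\le2k-2$. Hence $\alpha$ has a single frequency $b_j$. $\square$

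## 4 Estimating the effect from finite data

We take the critical range $\mathcal X=\{0,\dots,k\}$. Suppose we have $n_x$ independent observations from $P_x$, with empirical characteristic function $\hat P_x$. Let $\|\mu\|^2=\int|\mu(t)|^2\gamma(dt)$, where $\gamma$ is the standard Gaussian measure. This is the norm of the Gaussian kernel embedding [Smola et al., 2007], so the criteria below are finite sums of kernel evaluations. They require no density estimation.

We choose a parameter $\theta$ and coefficients $c_x(\theta)\in R$ in one of two ways.

**(a) General effects.** Let $\theta=(q,g)$, where $q$ is a stochastic $(k+1)\times k$ matrix of rank $k$ and $g_{0j}=0$. Let $c_x(\theta)$ be the signed minors of $(q_{xj}T^{g_{xj}})$. The true parameter is $\theta^*=(p,(f_{xz}-f_{0z}))$, up to permuting columns.

**(b) Effects without interaction.** Let $\theta=(a,h)$, where $a\in\mathbb R^{k+1}$ is a unit vector and $h(0)=0$. Let $c_x(\theta)=a_xT^{-h(x)}$. The true parameter is $\theta^*=(a^*,f-f(0))$ with $a^{*\top}p=0$, up to the sign of $a^*$.

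Let $\Theta$ be a compact set of parameters containing $\theta^*$. Let $\operatorname{dist}(\theta)$ be the Euclidean distance from $\theta$ to the nearest version of $\theta^*$. Put

$$\Psi(\theta)=\sum_xc_x(\theta)P_x,\qquad \hat\Psi(\theta)=\sum_xc_x(\theta)\hat P_x,\qquad \epsilon_n=\sum_xn_x^{-1/2},$$

and let $\hat\theta$ be a measurable minimizer of $\|\hat\Psi\|$ over $\Theta$.

**Theorem 4 (parametric rate)**
*In case (a), let no two $\eta_z$ be translates, and let $p$ be positive and of rank $k$. Let $f$ lie outside a finite union of hyperplanes $\mathcal E'\supset\mathcal E$ that depends only on the $\eta_z$.*

*In case (b), let the $2k$ functions $\eta_z$ and $it\,\eta_z$ be linearly independent over $\mathbb R$. Let any $k$ rows of $p$ be independent, and let the conclusion of Theorem 2 hold.*

*In both cases there is a constant $C$, depending on the model and on $\Theta$, such that for all sample sizes*

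$$\mathbb E\operatorname{dist}(\hat\theta)\le C\,\epsilon_n .$$

Proof: We first show that $\Psi$ vanishes only at the versions of $\theta^*$, and that its derivative there is injective. The map $\Psi$ is continuously differentiable into $L^2(\gamma)$, since the first two derivatives of the $c_x$ in $\theta$ are $O(1+t^2)$. Changing the version of $\theta^*$ changes $\Psi$ at most by a sign, so it suffices to compute one derivative.

*Case (a).* Let $\Psi(\theta)=0$. The matrix $N=(q_{xj}T^{g_{xj}})$ has rank $k$, as one sees at $t=0$. So $c(\theta)$ spans its left kernel, and $N$ is aligned by Lemmas 1 and 3. No two $\eta_z$ are translates, so the permutation in (3) does not depend on $x$. After reordering columns, (3) gives $g_{xz}=f_{xz}-f_{0z}$ and $q_{xz}=\beta_zp_{xz}$ for some numbers $\beta_z$. Both matrices are stochastic and $p$ has rank $k$, so all $\beta_z=1$.

For the derivative, write a tangent direction as $\dot q_{xz}=\beta_{xz}p_{xz}$ and $\dot g_{xz}$. Differentiating $c^\top N=0$ gives $\dot c^\top N=-c^\top\dot N$. Thus, up to a monomial factor, the derivative of $\Psi$ is

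$$\sum_{x,z}c_xM_{xz}\,(\beta_{xz}+it\,\dot g_{xz})\,\eta_z ,$$

where the $c_x$ are now the signed minors of $M$.

Expand the minors. The terms of the products $c_xM_{xz}$ correspond to surjections $\rho:\mathcal X\to\{1,\dots,k\}$. Each $\rho$ has exactly one pair $x\neq y$ with $\rho(x)=\rho(y)=:z$. It occurs once in $c_xM_{xz}$ and once in $c_yM_{yz}$. The two signs are opposite, because $\sum_xc_xM_{xz}=0$ is a polynomial identity in the entries of $M$. The sum therefore equals

$$\sum_\rho\pm\Big(\prod_wp_{w\rho(w)}\Big)T^{\langle\rho,f\rangle}\big[(\beta_{xz}-\beta_{yz})+it(\dot g_{xz}-\dot g_{yz})\big]\eta_z ,$$

where $\langle\rho,f\rangle=\sum_wf_{w\rho(w)}$.

Let $\mathcal E'$ consist of $\mathcal E$ and the hyperplanes $\langle\rho,f\rangle+\lambda=\langle\rho',f\rangle+\lambda'$ with $\rho\ne\rho'$ and $\lambda,\lambda'\in\Lambda$. For $f\notin\mathcal E'$, the images of the summands under $\iota$ have disjoint sets of frequencies. If the derivative vanishes, so does each summand. Since $\eta_z\neq0$ near $t=0$, neither $\beta_{xz}$ nor $\dot g_{xz}$ depends on $x$. Now $\dot g_{0z}=0$ gives $\dot g=0$. The rows of $\dot q$ sum to zero and $p$ has rank $k$, so $\beta=0$.

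*Case (b).* If $\Psi(a,h)=0$, then $D(h)\le k$, so $h=f-f(0)$. The independence of the $\eta_z$ gives $a^\top p=0$, so $a=\pm a^*$. Up to a monomial factor, the derivative is

$$\sum_{x,z}(\dot a_x-it\,a_x^*\dot h_x)\,p_{xz}\eta_z .$$

If it vanishes, both $\dot a$ and $(a^*_x\dot h_x)_x$ are multiples of $a^*$. As $\dot a$ is orthogonal to $a^*$, we get $\dot a=0$. All $a_x^*$ are non-zero because any $k$ rows of $p$ are independent. So $\dot h$ is constant, and hence zero.

*The error bound.* Injectivity of the derivative near the zeros, and compactness away from them, yield a $\kappa>0$ with $\|\Psi(\theta)\|\ge\kappa\operatorname{dist}(\theta)$ on $\Theta$. In both cases $|c_x(\theta)|\le1$ pointwise in $t$. In (a) this holds because a minor is bounded by the product of the row sums of $q$. Hence

$$\sup_\theta\|\hat\Psi(\theta)-\Psi(\theta)\|\le\delta:=\sum_x\|\hat P_x-P_x\|.$$

Since $\mathbb E|\hat P_x(t)-P_x(t)|^2\le1/n_x$, we have $\mathbb E\,\delta\le\epsilon_n$. Finally,

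$$\kappa\operatorname{dist}(\hat\theta)\le\|\hat\Psi(\hat\theta)\|+\delta\le\|\hat\Psi(\theta^*)\|+\delta\le2\delta. \qquad\square$$

The average effect $\tau(x,x')$ is a Lipschitz function of $\theta$ and $P(X)$ that does not depend on the version of $\theta^*$. From $n$ independent pairs $(X,Y)$ it is therefore estimated with error $O_P(n^{-1/2})$, even if the noise has no moments.

The proof also gives a confidence set. By Markov's inequality,

$$\{\theta\in\Theta:\ \|\hat\Psi(\theta)\|\le\epsilon_n/\alpha\}$$

contains $\theta^*$ with probability at least $1-\alpha$. This holds at every sample size and for every model with $\theta^*\in\Theta$, including exceptional ones. Under the assumptions of Theorem 4, all points of the set satisfy $\operatorname{dist}(\theta)\le(\epsilon_n/\alpha+\delta)/\kappa$.

## 5 Application to statistical genetics

Let $X\in\{0,1,2\}$ be the genotype at a marker. Let $Z$ be a binary hidden cause, such as carrying a dominant untyped variant. Consider

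$$Y=f(X)+bZ+E,\qquad b\ne0,$$

where $E$ is independent of $(X,Z)$ and has an arbitrary distribution $\eta$. Here the genericity condition is explicit.

**Corollary 1 (one marker and one binary hidden cause)**
*Suppose that the three probabilities $s_x=P(Z=1|x)$ are different and lie in $(0,1)$. Then $P(X,Y)$ determines $f(1)-f(0)$ and $f(2)-f(0)$ among all models (8) with two hidden values. Estimator (b) recovers them at rate $n^{-1/2}$.*

Proof: Let $D(h)\le2$ and $d=f-h$. By Lemma 1 we can cancel $\eta$, so there is a real vector $a\neq0$ with

$$\sum_xa_xT^{d_x}(1-s_x+s_xT^b)=0 .$$

The largest and the smallest frequency must cancel. Among the indices with $a_x\ne0$, the maximum and the minimum of $d_x$ are thus each attained at least twice. There are only three indices, so these $d_x$ are all equal. No two of the brackets are proportional, so all three $a_x$ are non-zero. Hence $d$ is constant.

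Any two rows of $p$ are independent. The functions $1,T^b,it,itT^b$ are linearly independent on every interval, and $\eta\ne0$ near $t=0$. Thus Theorem 4 applies. $\square$

In particular, the marker is causal exactly if $D(0)=3$. With logistic noise, $P(Y|X)$ is never pure in this model, whether the marker is causal or not. If the marker interacts with the hidden cause, Theorem 1 applies to the same three genotypes and generically reconstructs $P(X,Z,Y)$, up to the matching of labels in (7).

## 6 Discussion and Conclusion

We have shown that, under additive noise, a $k$-valued confounder can generically be separated from a direct link as soon as $X$ has more than $k$ values, and in general no sooner. The information comes from exact relations between translates of the observed conditionals. This is why the tails of the noise play no role, and why the effect can be estimated at the parametric rate.

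The results have limits. They need a bound on the range of $Z$, and they need $X$ to act by a shift within each hidden group. Unlike purity, this assumption is not invariant under nonlinear transformations of $Y$. Structured models may lie in the exceptional hyperplanes of Theorem 1, and Section 3 covers only those without interaction. The constant in Theorem 4 is not uniform over models. The criterion is not convex, and its minors have $k!$ terms. We have not evaluated the estimators empirically.

Two questions remain open: whether the reconstruction can be carried out in time polynomial in $k$, and how many values of $X$ are needed when the scale of $Y$ is unknown.
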